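\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\z}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathrm{NN}}

\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Gated GFINNs: Universal Approximation of GENERIC Generators at Critical Points, with Optimal Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GENERIC formalism informed neural networks (GFINNs) of Zhang, Shin and Karniadakis satisfy the degeneracy conditions exactly. The known universal approximation theorems for the generators require the energy and the entropy to have no critical points, and the corresponding architectures fail on a linear system in $\R^3$. We add a gating layer that keeps the conditions exact for all parameter values. We prove that the gated model approximates every continuous generator uniformly, together with its potential in $C^1$, whenever the potential is of class $C^d$ on $\R^d$. The critical set may be arbitrary. The model can be given any prescribed modulus of continuity $\mu$ with $\int_0^1 ds/\mu(s)<\infty$. This threshold is exact for $d\ge3$: if the integral diverges, as it does for Lipschitz models, then no architecture with exact degeneracy is universal. For the original GFINNs with a known potential, we give a necessary and sufficient condition for approximability.
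\end{abstract}

\section{Introduction}

When a dynamical system is learned from observed trajectories, physical laws can enter the model in two ways. Soft constraints penalize their violation during training \cite{SPNN}. Hard constraints build them into the architecture, so that they hold for every value of the parameters \cite{GNODE,GFINN,NMS}. A hard constraint shrinks the model class, and one has to prove that what remains still approximates every system obeying the laws.

We study this question for the GENERIC, or metriplectic, formalism \cite{GO,Morrison,Ottinger}. A GENERIC system has two potentials, the energy $E$ and the entropy $S$, and two matrix-valued generators $L$ and $M$. They are coupled by the degeneracy conditions $L\nabla S=M\nabla E=0$. The generators carry more information than the vector field they produce. For example, $M$ also fixes the covariance of thermal fluctuations. We therefore ask for approximation of all four quantities.

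Zhang, Shin and Karniadakis introduced GFINNs and proved that they approximate a generator uniformly, provided that one fixed component of the gradient of its potential never vanishes \cite[Theorem~2]{GFINN}. The strongest later result known to us is due to Gruber, Lee, Lim, Park and Trask \cite[Proposition~3.7]{NMS}. Their neural metriplectic systems (NMS) require the gradient itself never to vanish. Both theorems thus exclude any domain that contains a local minimum of the energy or a local maximum of the entropy.

Our goal is to allow arbitrary critical points. A new architecture is needed for this. GFINN generators vanish at the critical points of the learned potential, and the NMS projections are undefined there, while a true generator can have large rank at such points. We insert a gating layer that makes the learned potential exactly constant near the critical set and switches on the missing directions of the generator there. We prove that the resulting \emph{gated GFINNs} are universal for all continuous generators and all potentials of class $C^d$, where $d$ is the state dimension (Theorem~\ref{thm:main}). The theorem also covers all $C^1$ potentials with a null set of critical values, and hence all targets treated in the two results above.

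The gated model can be H\"older continuous with any given exponent below one, but in general it is not Lipschitz. We show that this is unavoidable. For $d\ge 3$, a universal architecture with exact degeneracy and modulus of continuity $\mu$ exists if and only if $\int_0^1ds/\mu(s)<\infty$ (Theorems~\ref{thm:main} and~\ref{thm:osgood}). Nor can $C^d$ be replaced by $C^{d-1}$ on general compact sets. We also determine exactly which generators the original GFINNs approximate when the potential is known (Theorem~\ref{thm:known}).

Several other works are related. The bracket parameterization GNODE \cite{GNODE} has generators that vanish at critical points as well. GFINNs have been extended to parametric problems \cite{pGFINN} and to weak-form training \cite{WGFINN}. Versions in function space use projections \cite{FNO} or fix the entropy in advance \cite{PG}. The representation of a single vector field in skew-gradient form, and its behavior at zeros of the gradient, is studied in \cite{MQR,GuWang}. Some of our tools are classical. Composing a function with a map that is constant near its critical values is a standard use of the Morse--Sard theorem \cite{Morse,Sard}, and the inner part of our gate is soft thresholding \cite{DJ} at several levels. What we add is a way to localize this flattening in space while controlling the \emph{direction} of the gradient. Obstructions to Lipschitz triviality of families of functions are known in singularity theory \cite{HP}. The obstruction we need must in addition survive $C^1$ perturbations.

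Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:method} presents the architecture and the approximation theorems. Section~\ref{sec:examples} gives the examples that show their sharpness, and Appendix~\ref{app} contains details of the gate.

\section{Problem Setup}\label{sec:setup}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is compact. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\Omega$ for its supremum over $\Omega$, and $x_+=\max\{x,0\}$. The standard basis vectors are $e_1,e_2,\dots$

\subsection{The GENERIC formalism}

A GENERIC system has the form
\begin{equation}\label{eq:generic}
\dot\z=F(\z):=L(\z)\nabla E(\z)+M(\z)\nabla S(\z),\qquad L\nabla S=M\nabla E=0,
\end{equation}
with $L$ skew-symmetric and $M$ symmetric positive semi-definite. Along every solution, $\dot E=0$ and $\dot S=\nabla S^\top M\nabla S\ge0$. As in \cite{GFINN,NMS}, the Jacobi identity is not imposed. The two modules $(L,S)$ and $(M,E)$ are constrained separately, and we let $(A,G)$ stand for either of them.

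\begin{definition}\label{def:adm}
A pair $(A,G)$ is \emph{admissible} if $G$ is a real $C^1$ function on a neighborhood of $\Omega$, the map $A:\Omega\to\R^{d\times d}$ is continuous, $A\nabla G=0$ on $\Omega$, and $A$ is either everywhere skew-symmetric or everywhere symmetric positive semi-definite. We call the last alternative the \emph{type} of $A$. The \emph{distance} between two admissible pairs is
\[
\|A-\tilde A\|_\Omega+\|G-\tilde G\|_\Omega+\|\nabla G-\nabla\tilde G\|_\Omega .
\]
\end{definition}

\subsection{Neural networks}

A \emph{network} is a feed-forward neural network with a fixed non-polynomial $C^\infty$ activation, such as $\tanh$. We use the following fact, for which one hidden layer suffices \cite[Theorems~3.1 and~4.1]{Pinkus}. Every continuous function on $\Omega$ is a uniform limit of networks. If $G$ is $C^1$ near $\Omega$, then $\|G-h\|_\Omega+\|\nabla G-\nabla h\|_\Omega$ can be made arbitrarily small by a network $h$.

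All our generators have the form proposed in \cite{GFINN}:
\begin{equation}\label{eq:form}
A_\NN=Q^\top B_\NN Q,\qquad
B_\NN=\begin{cases}T^\top-T&\text{for the skew-symmetric type},\\ T^\top T&\text{for the semi-definite type}.\end{cases}
\end{equation}
Here $Q(\z)\in\R^{K\times d}$, and $T$ is a network with values in the upper triangular $K\times K$ matrices. In a GFINN, the $j$-th row of $Q$ is $(S_j\nabla G_\NN)^\top$ for a constant skew-symmetric matrix $S_j$. Then $Q\nabla G_\NN=0$.

\subsection{Moduli of continuity}

A \emph{modulus} is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A map $f$ is of class $C^\mu$ if $\|f(x)-f(y)\|\le C\mu(\|x-y\|)$ on each compact subset of its domain, with $C$ depending on the subset. By concavity, $\mu(s)/s$ is nonincreasing. Hence $C^\mu$ contains the locally Lipschitz maps, and it is closed under sums, products, and composition on either side with locally Lipschitz maps.

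We call $\mu$ an \emph{Osgood modulus} if $\int_0^1ds/\mu(s)=\infty$. Moduli that equal $s$ or $s\log(1/s)$ near $0$ are Osgood. Those that equal $s^\alpha$ or $s\log^{1+\alpha}(1/s)$ near $0$, with $0<\alpha<1$, are not. By Osgood's theorem \cite{Osgood}, an ordinary differential equation whose right-hand side is $C^\mu$ for an Osgood modulus has unique solutions forward and backward in time. These solutions then depend continuously on the initial value.

\section{Gated GENERIC Formalism Informed Neural Networks}\label{sec:method}

We treat the two settings of \cite{GFINN} in which the generators are learned, and we keep their labels. In Case~2a the potentials are known. In Case~2b all four quantities are unknown.

The following example shows what goes wrong at critical points. On $\Omega=[-1,1]^3$ let
\begin{equation}\label{eq:linear}
E=\tfrac12(z_1^2+z_2^2),\qquad S=-\tfrac12z_3^2,\qquad L=e_1e_2^\top-e_2e_1^\top,\qquad M=e_3e_3^\top .
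\end{equation}
This is a harmonic oscillator together with a relaxing variable. Let $(\tilde L,\tilde S)$ be any admissible pair at distance less than $1$ from $(L,S)$. On each segment $\{(z_1,z_2)\}\times[-1,1]$, the derivative $\partial_3\tilde S$ changes sign. At a zero of it, $\xi=\nabla\tilde S$ is orthogonal to $e_3$, so that
\[
\|\xi\|=\|L\xi\|=\|(L-\tilde L)\xi\|.
\]
This forces $\xi=0$, while $\tilde L\ne0$ because $\|L\|=1$. At such a point the GFINN and GNODE generators are zero and the NMS generator is undefined. None of these models comes within distance $1$ of \eqref{eq:linear}, whatever its size. A successful model must produce a critical point on every one of these segments, and must keep its generator nonzero there.

We prepare two lemmas that serve both cases. The first is a classical construction of a nonsingular skew-symmetric bilinear map.

\begin{lemma}\label{lem:S}
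For $n\ge2$ and $1\le j\le 2n-3$, let
\[
S_j^{(n)}=\sum_{\substack{1\le p<q\le n\\ p+q=j+2}}\bigl(e_pe_q^\top-e_qe_p^\top\bigr)\in\R^{n\times n}.
\]
Then $x,y\in\R^n$ satisfy $x^\top S_j^{(n)}y=0$ for all $j$ if and only if they are linearly dependent.
\end{lemma}
\begin{proof}
Dependent vectors satisfy the equations by skew-symmetry. Let $x,y$ be independent. Passing to another basis of their span multiplies every $x^\top S^{(n)}_jy$ by the same nonzero determinant. We may thus assume that the first nonzero entries of $x$ and $y$ are in positions $p_0<q_0$. Let $p<q$ and $p+q=p_0+q_0$. Then $p<q_0$, so $x_qy_p=0$. Also $x_py_q=0$ unless $(p,q)=(p_0,q_0)$. For $j=p_0+q_0-2$ we get $x^\top S_j^{(n)}y=x_{p_0}y_{q_0}\ne0$.
\end{proof}

The second lemma reduces uniform approximation to a pointwise condition on kernels. The rank of $Q$ is allowed to jump.

\begin{lemma}\label{lem:kernel}
Let $Q:\Omega\to\R^{K\times d}$ and $A:\Omega\to\R^{d\times d}$ be continuous, with $A$ of either type. Let $\epsilon\ge0$, and suppose that
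\begin{equation}\label{eq:kernel}
\|A(\z)\xi\|\le\epsilon\|\xi\|\qquad\text{for all }\z\in\Omega\text{ and }\xi\in\ker Q(\z).
\end{equation}
Then $\inf\|A-Q^\top B_\NN Q\|_\Omega\le2\epsilon$, where the infimum is over all $B_\NN$ in \eqref{eq:form} of the type of $A$.
\end{lemma}
\begin{proof}
We use Tikhonov regularization. For $\lambda>0$ let
\[
P_\lambda=\lambda(Q^\top Q+\lambda I)^{-1},\qquad H_\lambda=(Q^\top Q+\lambda I)^{-1}Q^\top,\qquad B_\lambda=H_\lambda^\top AH_\lambda .
\]
These are continuous on $\Omega$, and $B_\lambda$ has the type of $A$. We have $0\preceq P_\lambda\preceq I$, $\|QP_\lambda\|\le\sqrt\lambda$ and $H_\lambda Q=I-P_\lambda$. Therefore
\[
A-Q^\top B_\lambda Q=P_\lambda A+(I-P_\lambda)AP_\lambda .
\]
Since $A^\top=\pm A$, the norm of this matrix is at most $2\|AP_\lambda\|$.

Choose $\lambda_n\to0$, points $\z_n\in\Omega$ and unit vectors $x_n$ such that $\|A(\z_n)P_{\lambda_n}(\z_n)x_n\|$ tends to $\limsup_{\lambda\to0}\|AP_\lambda\|_\Omega$. Along a subsequence, $\z_n\to\z$ and $P_{\lambda_n}(\z_n)x_n\to\xi$ with $\|\xi\|\le1$. The bound on $QP_\lambda$ gives $Q(\z)\xi=0$. Hence the upper limit equals $\|A(\z)\xi\|\le\epsilon$.

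It remains to approximate a fixed $B_\lambda$ uniformly by $B_\NN$. In the skew-symmetric case, $B_\lambda=T_0^\top-T_0$, where $-T_0$ is the strictly upper triangular part of $B_\lambda$. In the semi-definite case, for any $\delta>0$ we have $B_\lambda+\delta I=T_0^\top T_0$ with a continuous Cholesky factor $T_0$. In both cases we approximate $T_0$ uniformly by a network.
\end{proof}

\subsection{Case 2a: $E$ and $S$ are known, $L$ and $M$ are unknown}

Here $G_\NN=G$. The two lemmas determine the closure of the original architecture.

\begin{theorem}\label{thm:known}
Let $(A,G)$ be admissible. Let $\delta$ be the maximum of $\|A\|$ over the critical points of $G$ in $\Omega$, with $\delta=0$ if there are none. Every GFINN with $G_\NN=G$ satisfies $\|A-A_\NN\|_\Omega\ge\delta$. With the $K=2d-3$ fixed matrices $S_j^{(d)}$, the infimum of this error is at most $2\delta$. In particular, $A$ is a uniform limit of such GFINNs if and only if it vanishes at every critical point of $G$ in $\Omega$.
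\end{theorem}
\begin{proof}
At a critical point $Q=0$, which gives the lower bound. At any other point, $\ker Q=\operatorname{span}\{\nabla G\}\subset\ker A$ by Lemma~\ref{lem:S}. So \eqref{eq:kernel} holds with $\epsilon=\delta$.
\end{proof}

The condition is automatic at an interior critical point $\z_0$ where $G$ has an invertible Hessian. Indeed, dividing $A(\z_0+tx)\nabla G(\z_0+tx)=0$ by $t$ and letting $t\to0$ gives $A(\z_0)\nabla^2G(\z_0)x=0$ for all $x$. At degenerate critical points the condition can fail, as in \eqref{eq:linear}. It disappears if $Q$ may be adapted to the known potential.

\begin{proposition}\label{prop:W}
For every $G$ of class $C^1$ near $\Omega$ there is a continuous $Q:\Omega\to\R^{d\times d}$ with $Q\nabla G=0$ such that, whenever $(A,G)$ is admissible, $A$ is a uniform limit of models \eqref{eq:form} with this $Q$.
\end{proposition}
\begin{proof}
Let $\mathcal W$ be the set of continuous positive semi-definite $W$ on $\Omega$ with $W\nabla G=0$ and $\|W\|_\Omega\le1$. It is separable in the uniform norm. Take a dense sequence $(W_n)$ and let $Q=\sum_n2^{-n}W_n$. A vector in $\ker Q(\z)$ is annihilated by every $W_n(\z)$, hence by $W(\z)$ for every $W\in\mathcal W$. A positive multiple of $A^\top A$ lies in $\mathcal W$, so \eqref{eq:kernel} holds with $\epsilon=0$.
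\end{proof}

This $Q$ is not given by a formula, so it cannot be used while $G$ is being trained. The gate solves this problem.

\subsection{Case 2b: $L$, $M$, $E$ and $S$ are unknown}

We make one assumption on the target.

\begin{assumption}\label{ass}
The set $\{G(\z):\z\in\Omega,\ \nabla G(\z)=0,\ A(\z)\ne0\}\subset\R$ has Lebesgue measure zero.
\end{assumption}

By the Morse--Sard theorem \cite{Morse,Sard}, the critical values of a real $C^d$ function on an open subset of $\R^d$ form a null set. Hence \emph{Assumption~\ref{ass} holds for every admissible pair with $G\in C^d$}. Under the hypotheses of \cite[Theorem~2]{GFINN} or \cite[Proposition~3.7]{NMS}, the set is empty.

We model the potential as $\Theta(h,g)$, where $h$ and $g$ are networks and $\Theta(s,\tau)$ is the gate. The network $h$ approximates $G$, and $g$ marks the region where $\nabla G$ is small. For $\tau\le-1$, the map $s\mapsto\Theta(s,\tau)$ is the identity. As $\tau$ increases to $0$, its slope drops to zero at finitely many points. As $\tau$ increases further to $1$, these points open into plateaus. The gate is designed so that $\partial_\tau\Theta$ is a small multiple of $\partial_s\Theta$ even where both tend to zero. This keeps the direction of the gradient under control.

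Fix a modulus $\mu$ that is not Osgood. Fix also a nondecreasing $\omega\in C^1(\R)$ such that, for some constant $C$,
\begin{equation}\label{eq:step}
\omega=0\text{ on }(-\infty,0],\quad \omega>0\text{ on }(0,\infty),\quad\omega=1\text{ on }[1,\infty),\quad \omega'\in C^\mu,\quad\omega'\le C\mu(\omega).
\end{equation}
For $\mu(s)=\sqrt s$ one can take $\omega(\tau)=3\tau^2-2\tau^3$ on $[0,1]$. Appendix~\ref{app} constructs $\omega$ for every such $\mu$.

A gate with $N\ge0$ plateaus has the following trainable parameters: a scale $\ell>0$, widths $r_1,\dots,r_N>0$, and levels $y_1,\dots,y_N$ with $y_{i+1}-y_i\ge2\ell$. Let $R_0=0$, $R_i=r_1+\dots+r_i$ and $R=R_N$. For $a,b\in[0,1]$ set
\begin{align*}
Y(s,b)&=s-\sum_{i=1}^N\min\bigl\{(s-y_i-bR_{i-1})_+,\,br_i\bigr\},\\
\Psi(y,a)&=y-\sum_{i=1}^N(y-y_i)\Bigl(1-a^2-\frac{(y-y_i)^2}{\ell^2}\Bigr)_+^3 .
\end{align*}
The gate $\Theta$ and its mask $m$ are
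\begin{equation}\label{eq:gate}
\begin{aligned}
\Theta(s,\tau)&=\Psi\bigl(Y(s,\omega(\tau)),\,\omega(-\tau)\bigr),\\
m(s,\tau)&=(\tau-1)_+\sum_{i=1}^N(s-y_i-R_{i-1})_+\,(y_i+R_i-s)_+ .
\end{aligned}
\end{equation}
Finally, for $0<a\le1$ let
\[
k_-(s,a)=\frac{\partial_a\Psi(s,a)}{\partial_y\Psi(s,a)},\qquad k_+(s,a)=\frac{s-Y(s,a)}{a},
\]
where the first denominator is positive by \eqref{eq:Psi} below. We define
\begin{equation}\label{eq:beta}
\beta(s,\tau)=-\omega'(|\tau|)\,k_\pm\bigl(s,\omega(|\tau|)\bigr)\quad\text{for }\pm\tau>0,\qquad\beta(s,0)=0 .
\end{equation}

\begin{lemma}\label{lem:gate}
The following hold for all values of the gate parameters.
\begin{enumerate}
\item[(i)] $\Theta\in C^1(\R^2)$, the derivative $\partial_s\Theta$ is locally Lipschitz, $0\le\partial_s\Theta\le3$, and $\partial_\tau\Theta=\beta\,\partial_s\Theta$.
\item[(ii)] $|\Theta(s,\tau)-s|\le R+\ell$ and $|\beta|\le(R+\ell)\max\omega'$. Moreover, $\Theta(s,\tau)=s$ for $\tau\le-1$, and $\beta=0$ for $|\tau|\ge1$.
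\item[(iii)] $m\,\partial_s\Theta=0$ everywhere, and $\Theta\in\{y_1,\dots,y_N\}$ wherever $\partial_s\Theta=0$.
\item[(iv)] $\beta\in C^\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe $Y$ and $\Psi$. The function $Y$ is Lipschitz on $\R\times[0,1]$, and $0\le s-Y(s,b)\le bR$. The intervals $I_i(b)=[y_i+bR_{i-1},\,y_i+bR_i]$ are disjoint and in increasing order. On $I_i(b)$ we have $Y(\cdot,b)=y_i$. On the successive components of the complement we have $Y(s,b)=s-bR_i$ for $i=0,\dots,N$.

The function $\Psi$ is $C^2$. At most one term of its sum is nonzero at any point, so $|\Psi(y,a)-y|\le\ell$. Also $\Psi(y,1)=y$. Let $\rho(u)=1-(1-u)_+^3$ for $u\ge0$. This function is concave with $\rho(0)=0$ and $\rho(1)=1$. Hence $0\le u\rho'(u)\le\rho(u)\le1$, and $\rho(u)\ge u$ on $[0,1]$. Call $(y,a)$ \emph{active} if $u:=x^2+a^2<1$, where $x=(y-y_i)/\ell$ for some $i$. At an active point $\Psi=y_i+\ell x\rho(u)$, and therefore
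\begin{equation}\label{eq:Psi}
u\le\partial_y\Psi=\rho(u)+2x^2\rho'(u)\le3,\qquad|\partial_a\Psi|=2\ell|x|a\,\rho'(u)\le\ell\,\partial_y\Psi .
\end{equation}
At all other points $\partial_y\Psi=1$, $\partial_a\Psi=0$, and the second derivatives of $\Psi$ vanish. In particular $\partial_y\Psi$ vanishes exactly at the points $(y_i,0)$, where $\Psi=y_i$. We have also shown that $|k_-|\le\ell$ and $|k_+|\le R$.

(i) Let $\bar y(s,\tau)=Y(s,\omega(\tau))$, which is Lipschitz. At least one of $\omega(\tau)$ and $\omega(-\tau)$ is zero, so
\[
\Theta(s,\tau)=\Psi(s,\omega(-\tau))-\Psi(s,0)+\Psi(\bar y(s,\tau),0).
\]
The first two terms are $C^1$. Let $O$ be the open set of all $(s,\tau)$ such that $s$ lies in no $I_i(\omega(\tau))$. Locally on $O$ we have $\bar y=s-\omega(\tau)R_i$ for some $i$. There the third term is $C^1$, with gradient
\begin{equation}\label{eq:third}
\partial_y\Psi(\bar y,0)\,\bigl(1,\,-\omega'(\tau)R_i\bigr).
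\end{equation}
At a point outside $O$ we have $\bar y=y_i$ for some $i$. Since $\partial_y\Psi(y_i,0)=0$ and $\bar y$ is Lipschitz, the third term is differentiable at that point with zero gradient. The vector \eqref{eq:third} tends to zero as such a point is approached. Thus $\Theta\in C^1$, and
\begin{equation}\label{eq:Thetas}
\partial_s\Theta=\partial_y\Psi\bigl(\bar y,\omega(-\tau)\bigr)\quad\text{on }\R^2 .
\end{equation}
This function is locally Lipschitz and takes values in $[0,3]$.

For $\tau<0$ we have $\Theta=\Psi(s,\omega(-\tau))$, and $\partial_\tau\Theta=\beta\,\partial_s\Theta$ is the chain rule. For $\tau=0$ both sides vanish, as $\omega'(0)=0$. For $\tau>0$ both sides vanish outside $O$. On $O$ the identity follows from \eqref{eq:third}, because $k_+(s,\omega(\tau))=R_i$ there.

(ii) This follows from the bounds on $Y$, $\Psi$ and $k_\pm$, from $\Psi(y,1)=y$, and from $\omega'=0$ on $[1,\infty)$.

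(iii) If $m(s,\tau)\ne0$, then $\tau>1$ and $s\in I_i(1)$ for some $i$. So $\partial_s\Theta=\partial_y\Psi(y_i,0)=0$. The second statement follows from \eqref{eq:Thetas} and the description of the zeros of $\partial_y\Psi$.

(iv) Constants $C$ may now depend on the gate parameters. We first check that, for $0<a_0\le1$, both $k_+$ and $k_-$ are Lipschitz on $\R\times[a_0,1]$ with constant $C/a_0$. Write $n=s-Y(s,a)$ and $\tilde n=\tilde s-Y(\tilde s,\tilde a)$. Then
\[
\Bigl|\frac na-\frac{\tilde n}{\tilde a}\Bigr|\le\frac{|n-\tilde n|+R|a-\tilde a|}{a},
\]
which settles $k_+$. The function $k_-$ is $C^1$ for $a>0$, and its gradient vanishes at points that are not active. On the active set, $x\rho(x^2+a^2)$ is a polynomial without terms of degree below three. The second derivatives of $\Psi$ are therefore bounded by $C\sqrt u$, and \eqref{eq:Psi} gives
\[
\|\nabla k_-\|\le\frac{\|\nabla\partial_a\Psi\|+\ell\,\|\nabla\partial_y\Psi\|}{\partial_y\Psi}\le\frac C{\sqrt u}\le\frac Ca .
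\]

Let $f_\pm(s,\tau)=\omega'(\tau)k_\pm(s,\omega(\tau))$ for $\tau>0$, and $f_\pm=0$ for $\tau\le0$. Then $\beta(s,\tau)=-f_+(s,\tau)-f_-(s,-\tau)$, so it suffices to treat $f=f_\pm$. Take points $(s,\tau)$ and $(\tilde s,\tilde\tau)$ at distance $\delta$, with $\tau\le\tilde\tau$. If $\tau\le0$, then $\omega'(\tau)=0$, and the two values of $f$ differ by at most $C|\omega'(\tilde\tau)-\omega'(\tau)|\le C\mu(\delta)$. If $\tau>0$, put $a_0=\omega(\tau)>0$. By \eqref{eq:step}, the boundedness of $k_\pm$ and the Lipschitz bound,
\[
|f(\tilde s,\tilde\tau)-f(s,\tau)|\le C|\omega'(\tilde\tau)-\omega'(\tau)|+C\mu(a_0)\min\{1,\delta/a_0\}\le C\mu(\delta).
\]
The last step uses the monotonicity of $\mu$ if $a_0\le\delta$, and that of $\mu(s)/s$ if $a_0>\delta$.
\end{proof}

\begin{definition}\label{def:gated}
A \emph{gated GFINN} consists of a gate, two scalar networks $h$ and $g$, and a network $T$ as in \eqref{eq:form} with $K=2d-1$. Let
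\[
G_\NN=\Theta(h,g),\qquad v=\nabla h+\beta(h,g)\nabla g,\qquad\hat v=\bigl(v,\,m(h,g)\bigr)\in\R^{d+1}.
\]
The generator is $A_\NN=Q^\top B_\NN Q$, where the $j$-th row of $Q$ consists of the first $d$ entries of $S_j^{(d+1)}\hat v$.
\end{definition}

For $N=0$ we have $\Theta=s$ and $\beta=m=0$, and the model is an ordinary GFINN. In general $(Q\xi)_j=(\xi,0)^\top S_j^{(d+1)}\hat v$. By Lemma~\ref{lem:S},
\begin{equation}\label{eq:kerQ}
\ker Q=\begin{cases}\{0\}&\text{if }m(h,g)\ne0,\\ \operatorname{span}\{v\}&\text{if }m(h,g)=0\text{ and }v\ne0,\\ \R^d&\text{if }m(h,g)=0\text{ and }v=0.\end{cases}
\end{equation}

\begin{proposition}\label{prop:exact}
For all parameter values, a gated GFINN satisfies $A_\NN\nabla G_\NN=0$ on $\R^d$, and $A_\NN$ has the prescribed type. Both $A_\NN$ and $\nabla G_\NN$ are of class $C^\mu$. The pair $(A_\NN,G_\NN)$ satisfies Assumption~\ref{ass}.
\end{proposition}
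\begin{proof}
The type is clear from \eqref{eq:form}. By Lemma~\ref{lem:gate}(i),
\begin{equation}\label{eq:grad}
\nabla G_\NN=\partial_s\Theta(h,g)\,v .
\end{equation}
If $m(h,g)\ne0$, this vector is zero by Lemma~\ref{lem:gate}(iii). Otherwise it lies in $\ker Q$ by \eqref{eq:kerQ}. So $A_\NN\nabla G_\NN=0$. The regularity follows from Lemma~\ref{lem:gate}(i) and (iv), since the networks are smooth and $m$ is locally Lipschitz.

At a critical point of $G_\NN$ with $\partial_s\Theta(h,g)\ne0$, we have $v=0$ and $m(h,g)=0$, so $A_\NN=0$. At any other critical point, $G_\NN\in\{y_1,\dots,y_N\}$. The set in Assumption~\ref{ass} is therefore finite.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be a modulus with $\int_0^1ds/\mu(s)<\infty$, and let $\omega$ satisfy \eqref{eq:step}. Let $(A,G)$ be an admissible pair on a compact set $\Omega\subset\R^d$. Suppose that $G\in C^d$ or, more generally, that Assumption~\ref{ass} holds. Then for every $\epsilon>0$ there is a gated GFINN of the type of $A$ with
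\[
\|A-A_\NN\|_\Omega+\|G-G_\NN\|_\Omega+\|\nabla G-\nabla G_\NN\|_\Omega<\epsilon .
\]
It satisfies $A_\NN\nabla G_\NN=0$ on $\R^d$, and $A_\NN,\nabla G_\NN\in C^\mu$.
\end{theorem}
\begin{proof}
The last sentence is Proposition~\ref{prop:exact}. Since $T$ can be rescaled, we may assume $\|A\|_\Omega\le1$. Let $0<\epsilon<1$. It suffices to reach an error below $9\epsilon$. We choose $g$, the gate, $h$ and $T$, in this order.

\emph{The network $g$.} Approximate the continuous function $6-4\|\nabla G\|/\epsilon$ on $\Omega$ with error less than $1$. This gives a network $g$ such that, on $\Omega$,
\begin{equation}\label{eq:g}
g>1\ \text{ where }\|\nabla G\|\le\epsilon,\qquad g<-1\ \text{ where }\|\nabla G\|\ge2\epsilon .
\end{equation}
Put $\Gamma=1+\|\nabla g\|_\Omega\max\omega'$.

\emph{The gate.} The sets
\[
\Omega_\epsilon=\{\z\in\Omega:\|A(\z)\|\ge\epsilon\},\qquad Z=\{\z\in\Omega_\epsilon:\nabla G(\z)=0\}
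\]
are compact, and $G(Z)$ is a compact null set by Assumption~\ref{ass}. Cover $G(Z)$ by finitely many open intervals of total length at most $\epsilon^2/(8\Gamma)$, using none if $Z$ is empty. Merge intervals whose closures meet. We obtain
\[
G(Z)\subset J=\bigcup_{i=1}^N(p_i,q_i),\qquad p_1<q_1<p_2<\dots<q_N .
\]
Set $r_i=q_i-p_i$ and $y_i=p_i-R_{i-1}$. Then $y_{i+1}-y_i=p_{i+1}-q_i>0$. Choose $0<\ell\le\epsilon^2/(8\Gamma)$ so that $2\ell$ is at most each of these gaps. By \eqref{eq:gate},
\begin{equation}\label{eq:mask}
m(s,\tau)>0\qquad\text{for }s\in J\text{ and }\tau>1 .
\end{equation}
By Lemma~\ref{lem:gate}(ii),
\begin{equation}\label{eq:small}
|\Theta(s,\tau)-s|\le\epsilon^2/4,\qquad|\beta(s,\tau)|\,\|\nabla g\|_\Omega\le\epsilon^2/4\qquad\text{for all }(s,\tau).
\end{equation}

\emph{The network $h$.} There is $\eta\in(0,\epsilon]$ such that
\begin{equation}\label{eq:eta}
\z\in\Omega_\epsilon,\quad\|\nabla G(\z)\|\le\eta,\quad|s-G(\z)|\le\eta\qquad\Longrightarrow\qquad s\in J .
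\end{equation}
Otherwise, letting $\eta\to0$ and passing to a convergent subsequence, we would find $\z\in Z$ with $G(\z)$ in the closed set $\R\setminus J$. Choose a network $h$ with
\begin{equation}\label{eq:h}
\|h-G\|_\Omega+\|\nabla h-\nabla G\|_\Omega\le\epsilon\eta/4 .
\end{equation}
By \eqref{eq:small} and \eqref{eq:h},
\begin{equation}\label{eq:v}
\|G_\NN-G\|_\Omega\le\epsilon^2/2,\qquad\|v-\nabla G\|_\Omega\le\epsilon^2/2 .
\end{equation}
From \eqref{eq:grad} we get
\[
\nabla G_\NN-\nabla G=\partial_s\Theta(h,g)\,(v-\nabla G)+\bigl(\partial_s\Theta(h,g)-1\bigr)\nabla G .
\]
The first term has norm at most $3\epsilon^2/2$. The second vanishes where $\|\nabla G\|\ge2\epsilon$, because $g<-1$ there. Elsewhere its norm is at most $4\epsilon$. Hence
\begin{equation}\label{eq:pot}
\|G-G_\NN\|_\Omega+\|\nabla G-\nabla G_\NN\|_\Omega\le6\epsilon .
\end{equation}

\begin{claim}
The matrix $Q$ of Definition~\ref{def:gated} satisfies \eqref{eq:kernel}.
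\end{claim}
\begin{proof}[Proof of Claim]
Outside $\Omega_\epsilon$ we have $\|A\|<\epsilon$, and there is nothing to prove. Fix $\z\in\Omega_\epsilon$ and evaluate all functions at $\z$.

Suppose first that $\|\nabla G\|\le\eta$. Then $g>1$ by \eqref{eq:g}, and $h\in J$ by \eqref{eq:eta} and \eqref{eq:h}. So $m(h,g)>0$ by \eqref{eq:mask}, and $\ker Q=\{0\}$.

Suppose next that $\|\nabla G\|>\eta$. We show that
\begin{equation}\label{eq:rel}
\|v-\nabla G\|\le\tfrac\epsilon2\|\nabla G\| .
\end{equation}
If $\|\nabla G\|>\epsilon$, this follows from \eqref{eq:v}. If $\eta<\|\nabla G\|\le\epsilon$, then $g>1$, so $\beta(h,g)=0$ and $v=\nabla h$. In that case \eqref{eq:rel} follows from \eqref{eq:h}. Now \eqref{eq:rel} gives $\|v\|\ge\frac12\|\nabla G\|>0$, so $\ker Q\subset\operatorname{span}\{v\}$ by \eqref{eq:kerQ}. Finally,
\[
\|Av\|=\|A(v-\nabla G)\|\le\tfrac\epsilon2\|\nabla G\|\le\epsilon\|v\| . \qedhere
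\]
\end{proof}

\emph{The network $T$.} The map $Q$ is continuous. By the Claim and Lemma~\ref{lem:kernel}, there is $T$ with $\|A-A_\NN\|_\Omega<3\epsilon$. Together with \eqref{eq:pot}, the total error is below $9\epsilon$.
\end{proof}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:exact}, the closure of the gated GFINNs is exactly the closure of the admissible pairs that satisfy Assumption~\ref{ass}. In particular, if any architecture with continuous generators, $C^d$ potentials and exact degeneracy approximates a given pair, then gated GFINNs approximate it too.

Using one gated GFINN for each module gives the following statement about the dynamics.

\begin{corollary}\label{cor:dyn}
Let $(L,S)$ and $(M,E)$ in \eqref{eq:generic} be admissible and satisfy Assumption~\ref{ass}. For every $\epsilon>0$ there are gated GFINNs within distance $\epsilon$ of these pairs such that
\[
F_\NN=L_\NN\nabla E_\NN+M_\NN\nabla S_\NN
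\]
is continuous and $\|F-F_\NN\|_\Omega<\epsilon$. Along every solution of $\dot\z_\NN=F_\NN(\z_\NN)$, the energy $E_\NN$ is constant and the entropy $S_\NN$ is nondecreasing. Suppose further that $F$ is $\Lambda$-Lipschitz on $\Omega$, and that $\z$ solves \eqref{eq:generic} with $\z(0)=\z_\NN(0)$. Then $\|\z(t)-\z_\NN(t)\|\le\epsilon te^{\Lambda t}$ as long as both solutions stay in $\Omega$.
\end{corollary}
\begin{proof}
The field $F$ depends continuously on $(L,M,\nabla E,\nabla S)$ in the uniform norm, so Theorem~\ref{thm:main} gives the first statement. The two laws follow from Proposition~\ref{prop:exact} and the chain rule. The last bound is Gr\"onwall's inequality.
\end{proof}

The learned equation has local solutions by Peano's theorem. They need not be unique, and the corollary applies to all of them. For the stochastic GENERIC equation considered in \cite{GFINN}, Theorem~\ref{thm:main} gives uniform approximation of the noise covariance $2k_BM$. Like the earlier theorems, it makes no statement about the drift correction $k_B\nabla\cdot M$.

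\section{Analytical Examples}\label{sec:examples}

We give three examples. They concern the modulus $\mu$ in Theorem~\ref{thm:main}, the smoothness of the target potential, and the number $K$ in Theorem~\ref{thm:known}.

\subsection{A monkey saddle unfolded in three directions}

The next result makes no reference to neural networks, so it applies to every architecture that enforces degeneracy exactly.

\begin{theorem}\label{thm:osgood}
Let $d\ge3$ and $\Omega=[0,3]\times[-4,4]^{d-1}$. There are $\epsilon_0>0$ and an admissible pair $(A,G)$ of semi-definite type, with $G\in C^\infty(\R^d)$, that have the following property. No admissible pair $(\tilde A,\tilde G)$ with $\tilde A\in C^\mu$ for an Osgood modulus $\mu$ satisfies
\begin{equation}\label{eq:close}
\|A-\tilde A\|_\Omega+\|\nabla G-\nabla\tilde G\|_\Omega<\epsilon_0 .
\end{equation}
For even $d\ge4$ there is also such a pair of skew-symmetric type.
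\end{theorem}
\begin{proof}
\emph{The target.} Write $\z=(t,w,\z')\in\R\times\mathbb C\times\R^{d-3}$, and let $\zeta_k=e^{2\pi ik/3}$ for $k\in\mathbb Z$. Choose a smooth $1$-periodic function $c\ge0$ that vanishes near the integers, with $c_0:=c(1/2)>0$ and $|c'|\le1/200$. Then $c_0\le1/400$. For $t\in[k,k+1]$ write $w=\zeta_k(x+iy)$, and define
\[
G=x^3-3xy^2+3c(t)^2x,\qquad U=\zeta_k\,\frac{2c(t)c'(t)\,(-x+iy)}{x^2+y^2+c(t)^2},
\]
with $U=0$ where $c(t)=0$. For every $k$ we have $x^3-3xy^2=\operatorname{Re}w^3$, so $G$ is smooth on $\R^d$. We have $|U|\le|c'|$, and $c'=0$ wherever $c=0$, so $U$ is continuous. The vector field $X=(1,U,0)$ satisfies $X^\top\nabla G=0$. This is clear where $c=0$. Elsewhere,
\[
X^\top\nabla G=6cc'x+\frac{2cc'}{x^2+y^2+c^2}\bigl(-3x(x^2-y^2+c^2)-6xy^2\bigr)=0 .
\]
Let $V=[X,e_4,\dots,e_d]$ and $\Pi=[e_1,e_4,\dots,e_d]$. These are $d\times(d-2)$ matrices with $V^\top\nabla G=0$ and $\Pi^\top V=I$. Let $B_0$ be the identity matrix of size $d-2$. For the skew-symmetric type, let $B_0$ instead be a constant invertible skew-symmetric matrix of that size. Then $A=VB_0V^\top$ and $G$ form an admissible pair, and
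\[
\Pi^\top A\Pi=B_0,\qquad V=A\Pi(\Pi^\top A\Pi)^{-1}.
\]

\emph{The flow of an approximation.} Choose $\epsilon_0\in(0,2c_0^2)$ so small that $\|A-\tilde A\|_\Omega<\epsilon_0$ implies that $\Pi^\top\tilde A\Pi$ is invertible on $\Omega$ and that
\[
\tilde V:=\tilde A\Pi(\Pi^\top\tilde A\Pi)^{-1}\quad\text{satisfies}\quad\|\tilde V-V\|_\Omega\le1/200 .
\]
Suppose that an admissible pair satisfies \eqref{eq:close}, with $\tilde A\in C^\mu$ and $\mu$ Osgood. Then $\tilde V\in C^\mu$ and $\Pi^\top\tilde V=I$. Since $\tilde A^\top=\pm\tilde A$, we also have $\tilde V^\top\nabla\tilde G=0$. The first column of $\tilde V$ therefore has the form $(1,\tilde U,0)$, with $|\tilde U|\le1/100$, and it is orthogonal to $\nabla\tilde G$.

From now on we restrict to $\z'=0$ and omit this variable. The function $\tilde G$ is constant along the solutions of $dw/dt=\tilde U(t,w)$. For $k=0,1,2$ let $t_k=k+\frac12$. For $|w|\le3$, the solution through $(t_k,w)$ exists on $[0,3]$ and moves by at most $0.03$. Let $\Phi_k(w)$ be its value at $t=0$. By Osgood's theorem, $\Phi_k$ is well defined, continuous and injective. With $f=\tilde G(0,\cdot)$ we have
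\begin{equation}\label{eq:pull}
f\circ\Phi_k=\tilde G(t_k,\cdot),\qquad|\Phi_k(w)-w|\le0.03 .
\end{equation}

Let $D$ be the closed unit disk. Let $C_k^\pm$ be the arc of $\partial D$ within distance $0.1$ of $\pm\zeta_k$. These six arcs are disjoint and have the cyclic order
\begin{equation}\label{eq:order}
C_0^+,\ C_2^-,\ C_1^+,\ C_0^-,\ C_2^+,\ C_1^- .
\end{equation}
A \emph{$k$-path} is a continuous path in $D$ from $C_k^-$ to $C_k^+$ along which $f$ is strictly increasing.

\begin{claim}
For each $k\in\{0,1,2\}$ there are two disjoint $k$-paths.
\end{claim}
\begin{proof}[Proof of Claim]
Fix $y\in\{0,c_0/2\}$, and let $\gamma(x)=\Phi_k(\zeta_k(x+iy))$ for $|x|\le2$. The derivative of $G(t_k,\zeta_k(x+iy))$ in $x$ is
\[
3(x^2-y^2+c_0^2)\ge\tfrac94c_0^2>\epsilon_0 .
\]
By \eqref{eq:close} and \eqref{eq:pull}, $f\circ\gamma$ is strictly increasing, and $|\gamma(x)-x\zeta_k|<0.04$. In particular $|\gamma(0)|<1<|\gamma(\pm2)|$. Let $x_-<0<x_+$ be the parameters nearest to $0$ on each side at which $|\gamma|=1$. Then $|x_\pm\mp1|<0.04$, so $\gamma(x_\pm)\in C_k^\pm$. The restriction of $\gamma$ to $[x_-,x_+]$ is thus a $k$-path. The two values of $y$ give disjoint paths because $\Phi_k$ is injective.
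\end{proof}

\emph{The contradiction.} We use a standard consequence of the Jordan curve theorem: two paths in $D$ must meet if their four endpoints are distinct and alternate on $\partial D$. Fix a $1$-path $\gamma_1$ and a $2$-path $\gamma_2$. By \eqref{eq:order}, every $0$-path meets both. Let $p$ be a common point of $\gamma_1$ and a $0$-path. Let $q$ be a common point of $\gamma_2$ and a possibly different $0$-path.

Join the parts after $p$ of the two paths through $p$. This gives a path from $C_0^+$ to $C_1^+$ on which $f\ge f(p)$. Join the parts before $q$ of the two paths through $q$. This gives a path from $C_0^-$ to $C_2^-$ on which $f\le f(q)$. By \eqref{eq:order} these two paths meet, so $f(p)\le f(q)$.

In the same way there is a path from $C_0^+$ to $C_2^+$ on which $f\ge f(q)$, and a path from $C_0^-$ to $C_1^-$ on which $f\le f(p)$. These also meet by \eqref{eq:order}. Hence $f(p)=f(q)$.

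Now keep $q$ fixed. The two disjoint $0$-paths meet $\gamma_1$ in two different points, and $f$ equals $f(q)$ at both. This contradicts the strict monotonicity of $f$ along $\gamma_1$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:osgood} together identify the exact threshold.

\begin{corollary}\label{cor:threshold}
Let $d\ge3$ and let $\mu$ be a modulus. The following are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^1ds/\mu(s)<\infty$.
\item[(ii)] On every compact $\Omega\subset\R^d$, every admissible pair with $G\in C^d$ is a limit of admissible pairs with generators in $C^\mu$.
\end{enumerate}
When they hold, the approximating pairs can be taken to be gated GFINNs.
\end{corollary}

The target generator in Theorem~\ref{thm:osgood} is continuous, as in \cite{GFINN,NMS}, but it is necessarily not Lipschitz. We leave open whether an explicit Lipschitz architecture can be universal for Lipschitz targets.

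\subsection{Whitney's arc}

\begin{proposition}\label{prop:whitney}
For every $d\ge2$ there are a compact set $\Omega\subset\R^d$ and an admissible pair with $G\in C^{d-1}$ that is not a limit of admissible pairs satisfying Assumption~\ref{ass}. In particular, it is neither a limit of gated GFINNs nor a limit of admissible pairs with $C^d$ potentials.
\end{proposition}
\begin{proof}
Whitney \cite{Whitney} constructed a function $G\in C^{d-1}(\R^d)$ and an arc $\Omega$ on which $\nabla G=0$ but $G$ is not constant. Take $A=I$. Let $(\tilde A,\tilde G)$ be admissible with $\|\tilde A-I\|_\Omega<1$. Then $\tilde A$ is invertible, so $\nabla\tilde G=0$ on $\Omega$. Under Assumption~\ref{ass}, the interval $\tilde G(\Omega)$ is null and hence a point. So $\|G-\tilde G\|_\Omega\ge\frac12(\max_\Omega G-\min_\Omega G)>0$.
\end{proof}

Thus Assumption~\ref{ass} cannot be deleted from Theorem~\ref{thm:main}. The set $\Omega$ in this example has empty interior, and we do not know whether the assumption is needed when $\Omega$ is a box.

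\subsection{A spherical shell}

The proof of \cite[Theorem~2]{GFINN} uses $K=d-1$ matrices. Without the hypothesis of a nonvanishing component, almost twice as many can be necessary, even in the absence of critical points.

\begin{proposition}\label{prop:shell}
Let $d=2^j+1$ with $j\ge1$, and let
\[
\Omega=\{1\le\|\z\|\le2\},\qquad G=\tfrac12\|\z\|^2,\qquad A=I-\z\z^\top/\|\z\|^2 .
\]
Every GFINN with $G_\NN=G$ and $K<2d-3$ has $\|A-A_\NN\|_\Omega\ge1$. Hence the value of $K$ in Theorem~\ref{thm:known} is optimal in these dimensions.
\end{proposition}
\begin{proof}
Suppose the error is less than $1$. If $\xi\ne0$ is orthogonal to $\z\in\Omega$, then $A(\z)\xi=\xi$, so $Q(\z)\xi\ne0$. The bilinear map
\[
(\xi,\z)\mapsto(\xi^\top\z,\ \xi^\top S_1\z,\dots,\xi^\top S_K\z)
\]
is therefore nonzero whenever both arguments are nonzero. After appending zeros, it takes values in $\R^n$ with $n=2d-3$. By Hopf's theorem \cite{Hopf}, such a map $\R^d\times\R^d\to\R^n$ can exist only if $\binom ni$ is even for all $n-d<i<d$. But $n=2^{j+1}-1$, so $\binom n{d-1}$ is odd.
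\end{proof}

\appendix
\section{Implementation of the gate}\label{app}

\subsection{The step function}
Let $\mu$ be a modulus that is not Osgood, and let $\mathcal I(u)=\int_0^uds/\mu(s)$. Since $\mu$ grows at most linearly, $\mathcal I$ is an increasing bijection of $[0,\infty)$. The function $\nu(\tau)=\mathcal I^{-1}(\mathcal I(1)\tau_+)$ is $C^1$ on $\R$. It is positive exactly for $\tau>0$, and it satisfies $\nu'=\mathcal I(1)\mu(\nu)$ and $\nu(1)=1$. With $\rho(u)=1-(1-u)_+^3$ as before, let $\omega=\rho\circ\nu$. The first three conditions of \eqref{eq:step} are clear, and
\[
\omega'=\mathcal I(1)\,\rho'(\nu)\,\mu(\nu)\ge0 .
\]
The modulus $\mu$ is subadditive, so $\mu\in C^\mu$. As $\nu$ and $\rho'$ are locally Lipschitz, $\omega'\in C^\mu$. On $[0,1]$ we have $\nu\le\omega$, and hence $\omega'\le3\mathcal I(1)\mu(\omega)$. Elsewhere $\omega'=0$. This proves \eqref{eq:step}.

\subsection{The parameters}
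The constraints on the $2N+1$ gate parameters can be removed by writing $\ell=e^{\theta_0}$, $r_i=e^{\theta_i}$ and $y_{i+1}=y_i+2\ell+\vartheta_i^2$, with $y_1$, $\theta_i$ and $\vartheta_i$ free. The functions $\Theta$, $m$ and $\beta$ are evaluated from \eqref{eq:gate} and \eqref{eq:beta} in $O(N)$ operations, given $\omega$ and $\omega'$. The skew-symmetric matrices are fixed, and every entry of $Q$ is zero or an entry of $\pm\hat v$. Apart from the gate, the only component added to a GFINN module is the scalar network $g$.

\end{document}
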